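# Competitive Influence Maximization within Time and Budget Constraints in Sparse Undirected Networks: Worst-Case Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Budgeted Competitive Influence Maximization (BCIM) asks for an affordable seed set that wins as many users as possible against a known competitor before a deadline $\tau$. In the competitive linear threshold model its objective is not submodular, and the Sandwich method used for it has only a data-dependent guarantee. We prove worst-case guarantees for undirected networks with the standard weights $1/\deg(v)$. If the network has $m$ edges and degeneracy $d$, a single coverage function approximates the objective on every seed set within a factor $\min\{1+2d\tau^3,\ O(d^4\log^3(d+1)),\ 1+4\sqrt m\}$. This gives a constant-factor approximation on undirected networks of bounded degeneracy, for arbitrary costs and with or without a deadline. Conversely, with non-uniform costs and any deadline $\tau\ge\log_2 d$, it is NP-hard to approximate BCIM on undirected networks within $d^{1-\epsilon}$ or $m^{1/2-\epsilon}$.

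**Keywords:** social networks; competitive influence maximization; non-submodular optimization; degeneracy; hardness of approximation

## 1. Introduction

Viral marketing relies on a few early adopters to spread a product through a social network. Kempe et al. [1] formulated their selection as Influence Maximization (IM) and showed that the objective is submodular in the Linear Threshold (LT) model. When a second company campaigns in the same network, the task becomes Competitive Influence Maximization (CIM) [2].

A standard competitive version of LT gives each user one threshold per product [3,4]. Pham et al. [5] added seeding costs, a deadline and a proportional rule for ties, and called the resulting problem BCIM. Its objective is not submodular, because one seed can block the competitor and so open a route for another seed. They therefore optimized submodular bounds, following the Sandwich method [6], and reported good results on large networks.

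This leaves the approximability of BCIM unresolved in two ways. Firstly, the Sandwich guarantee contains the ratio between the objective and its bounds, which is not controlled in advance. Secondly, the problem is polynomially inapproximable on general directed networks [3], so a good guarantee has to use some property of the network.

In this paper we show that, on undirected networks, *degeneracy* is such a property. A graph has degeneracy at most $d$ if each of its subgraphs has a node of degree at most $d$. Hubs of any degree are allowed. For example, a preferential attachment graph in which each new node creates at most $d$ edges has degeneracy at most $d$. Our contributions are as follows.

- Suppose that every weight into a node $v$ is at most $1/\deg(v)$, and that the competitor's weights are at most $\lambda$ times ours. We give a coverage function that is within a factor $1+(1+\lambda)d\tau^3$ of the objective on every seed set. For every deadline, the factor is also at most $O(\lambda d^4\log^3(d+1))$ and at most $1+4\sqrt m$ (Theorem 1).
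- On these networks, a polling algorithm achieves the same ratio up to a factor 4, for arbitrary costs. It runs in nearly linear time when $\tau$ is polylogarithmic (Theorem 2). To our knowledge, this is the first worst-case constant-factor guarantee for the model on undirected networks of bounded degeneracy.
- With standard weights, non-uniform costs and $\tau\ge\log_2d$, the ratios $d^{1-\epsilon}$ and $m^{1/2-\epsilon}$ are NP-hard to achieve (Theorem 3). So the exponent of $m$ is optimal, and the exponent of $d$ is optimal when $\log_2 d\le\tau\le d^{o(1)}$. On directed networks, even degeneracy two does not help (Corollary 1).

**Organization.** Section 2 reviews related work and Section 3 gives preliminaries. Section 4 defines the model and the problem. Section 5 presents the algorithm and its analysis. Section 6 proves hardness, and Section 7 concludes.

## 2. Related Work

### 2.1. Influence Maximization

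The guarantees for IM rest on submodularity [1,7]. Scalable algorithms sample reverse reachable sets [8,9], and recent work removes the budget from their running time [10,11]. Small departures from submodularity can already cause strong inapproximability [12,13]. Those reductions amplify a gap through layers, as ours does.

Undirected networks were studied for a single product in [14–17]. With standard weights, one LT seed reaches at most its degree plus one users in expectation; see Lim et al. [15] and Schoenebeck and Tao [16]. Lemma 1 below is a form of this known bound. Lemma 3 extends it to paths whose survival depends on a second cascade. Charging edges to their endpoints in sparse graphs is classical [18].

### 2.2. Competitive Influence Maximization

Some competitive models are submodular, including those of [2,19]. The model with separate thresholds is not, and Borodin et al. [3] proved square-root inapproximability for it on directed networks. He et al. [4] gave its live-edge form, which Pham et al. [5] extended to deadlines and proportional ties.

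The Sandwich method [6] has also been applied to boosting [20] and misinformation mitigation [21], with data-dependent guarantees. Our lower bound function is a modification of the one in [5]. What is new is the worst-case bound on its distance from the objective.

## 3. Preliminaries

The network $G=(V,E)$ is simple and undirected, and has no isolated nodes. Table 1 lists the main notation.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $n,m,d$ | number of nodes, number of edges, degeneracy |
| $S,S_B$ | seed sets of $A$ and $B$ |
| $A_t,B_t$ | $A$-active and $B$-active nodes after step $t$ |
| $\mathbb I,\mathbb L$ | the objective and its lower bound |
| $\alpha(v),\beta(v)$ | live-edge pointers of $v$ |
| $\zeta$ | $1+1/(2d)$ |

Repeatedly deleting a node of minimum degree gives an orientation of $G$ with out-degrees at most $d$. We fix it for the analysis. For a simple path $\gamma=(y_1,\dots,y_r)$, step $i$ is *forward* if its edge is oriented from $y_i$ to $y_{i+1}$. Let $f(\gamma)$ be the number of forward steps, and let $\omega(\gamma)=\prod_{i=1}^r1/\deg(y_i)$. Empty products equal one.

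**Lemma 1.** *Let $u'$ be a neighbor of $u$. The sum of $\omega(\gamma)$ over all simple paths that start at $u$ and avoid $u'$ is at most 1.*

**Proof.** Let every node point to an independent uniform neighbor. Then $\omega(\gamma)$ is the probability that the last node of $\gamma$ points to its predecessor and every other node points to its successor. Here $u'$ serves as the predecessor of $u$. These events are disjoint. ∎

## 4. Models and Problem Definition

### 4.1. Time Constraint Competitive Linear Threshold Model

Each ordered pair of neighbors has nonnegative weights $w_A(u,v)$ and $w_B(u,v)$. Each node draws independent uniform thresholds $\theta_A(v),\theta_B(v)\in[0,1]$. Initially $A_0=S$ and $B_0=S_B$. At step $t$, an inactive node $v$ sees

$$a=\sum_{u\in A_{t-1}}w_A(u,v),\qquad b=\sum_{u\in B_{t-1}}w_B(u,v).$$

If exactly one of $a\ge\theta_A(v)$ and $b\ge\theta_B(v)$ holds, $v$ adopts that product. If both hold there is a *tie*, which $A$ wins with probability $a/(a+b)$. This is the rule TB-WPP of [5]. Adoption is permanent.

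**Definition 1.** For $\lambda\ge1$, the weights are *$\lambda$-balanced* if, for all neighbors $u,v$,

$$w_A(u,v),\,w_B(u,v)\le1/\deg(v)\qquad\text{and}\qquad w_B(u,v)\le\lambda\,w_A(u,v).$$

The *standard weights* $w_A(u,v)=w_B(u,v)=1/\deg(v)$, used for the undirected datasets in [5], are 1-balanced.

### 4.2. Budgeted Competitive Influence Maximization Problem

**Definition 2 (BCIM).** Given $S_B$, costs $c(u)\ge0$, a budget $L$ and a deadline $\tau\in\{1,2,\dots,\infty\}$, find $S\subseteq V\setminus S_B$ of total cost at most $L$ that maximizes $\mathbb I(S)=\mathbb E|A_\tau|$.

Submodularity fails even on a star with three leaves, standard weights and $\tau=1$. If one leaf is a $B$-seed, one $A$-leaf wins the center with probability $5/18$, while two win it with probability $16/27>2\cdot5/18$.

### 4.3. Competitive Live-Edge Model

Each node $v$ draws a pointer $\alpha(v)$, equal to $u$ with probability $w_A(u,v)$ and undefined with the remaining probability. It also draws a uniform neighbor $\tilde\beta(v)$. It sets $\beta(v)=\tilde\beta(v)$ with probability $\deg(v)\,w_B(\tilde\beta(v),v)$, and leaves $\beta(v)$ undefined otherwise. Finally, it draws a uniform $\xi(v)\in[0,1]$. All draws are independent.

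An inactive node $v$ adopts $A$ at step $t$ if $\alpha(v)\in A_{t-1}$, and adopts $B$ if $\beta(v)\in B_{t-1}$. If both hold, $A$ wins when $\xi(v)\le a/(a+b)$. Given the history of active sets, this process has the same transition probabilities as the threshold process ([4] and [5, Theorem 3]), so we work with it.

The *$\alpha$-walk* from $v$ is $v,\alpha(v),\alpha^2(v),\dots$, and the *$\beta$-walk* is defined likewise. If $v$ adopts $A$ at step $t\ge1$, then $\alpha(v)$ adopted $A$ at exactly step $t-1$. The same holds for $B$ and $\beta$.

## 5. Proposed Algorithm for the BCIM Problem

**Outline.** The lower bound $\mathbb L$ counts users reached along paths that need no outside protection. We show that every other $A$-active user gives rise to a second route back to the seeds, which we call a fork. We then reverse pointers to charge the forks to paths that $\mathbb L$ counts. The weights are $\lambda$-balanced throughout this section.

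### 5.1. Lower Bound Function

**Definition 3.** Let $\pi=(x_0,\dots,x_\ell)$ be a simple path in $V\setminus S_B$ with $\ell\le\tau$.

- The path is *live* if $\alpha(x_i)=x_{i-1}$ for all $i\ge1$.
- The node $x_i$ is *threatened* if its $\beta$-walk reaches $S_B$ within $i$ steps without first visiting any of $x_0,\dots,x_{i-1}$.
- The path is *safe* if none of its nodes is threatened.

Let $R(v)$ be the set of starting nodes of live safe paths that end at $v$, and define

$$\mathbb L(S)=\sum_{v\notin S_B}\Pr[R(v)\cap S\ne\emptyset].$$

The difference from [5] is that a $\beta$-walk running into the earlier part of the path is not counted as a threat.

A *seed path* is a path as in Definition 3 whose only node in $S$ is $x_0$. Let $\Lambda_\ell$ be the expected number of live safe seed paths of length $\ell$, and let $\Lambda=\sum_\ell\Lambda_\ell$. Note that $\Lambda_0=|S|$.

**Lemma 2.** *The function $\mathbb L$ is monotone and submodular, and $\Lambda\le\mathbb L(S)\le\mathbb I(S)$.*

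**Proof.** The sets $R(v)$ do not depend on $S$, so $\mathbb L$ is a weighted coverage function. At most one live seed path ends at each node, which gives $\Lambda\le\mathbb L(S)$.

Now let $\pi$ be live and safe, with $x_0\in S$. We show by induction that $x_i\in A_i$. Since $x_{i-1}\in A_{i-1}$, the node $x_i$ is active by step $i$. If it were $B$-active, its $\beta$-walk would reach $S_B$ within $i$ steps through $B$-active nodes. That walk avoids $x_0,\dots,x_{i-1}$, so $x_i$ would be threatened. ∎

### 5.2. Theoretical Analysis

**Theorem 1.** *On an undirected network of degeneracy $d$ with $\lambda$-balanced weights, every $S\subseteq V\setminus S_B$ satisfies $\mathbb L(S)\le\mathbb I(S)\le\rho\,\mathbb L(S)$, where*

$$\rho=\min\left\{1+(1+\lambda)d\tau^3,\quad C_0\lambda d^4\log^3(d+1),\quad 1+4\sqrt m\right\}$$

*and $C_0$ is an absolute constant.*

We fix $S$ for the proof.

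#### 5.2.1. Anchors and Pointer Reversal

An *anchor* is the place where a second route ends. It consists of node sets $Z$ and $Y$, a weight $w$ and an event $F$. There are two kinds.

- The *root anchor* has $Z=S$, $Y=V\setminus(S\cup S_B)$ and $w=1$. Its event $F$ always holds.
- Each seed path $\pi=(x_0,\dots,x_g)$ with $1\le g<\tau$ gives an anchor with $Z=\{x_g\}$, $Y=V\setminus(S\cup S_B\cup\pi)$ and $w=\Pr[\pi\text{ is live}]$. Its event $F$ is that $\pi$ is safe.

For $X\subseteq Y$, let $F_X$ be the event that $F$ holds after the $\beta$-pointers of the nodes in $X$ are deleted. Put $s(X)=\Pr[F_X]$. The event $F_X$ grows with $X$ and is independent of all draws made by nodes of $X$.

For $e\in Y$, let $\varphi(e)=\sum_{z\in Z}w_A(z,e)$. Let $\kappa(e)$ be the probability that the extension of the anchor by $e$ is safe. For the root anchor this is $\Pr[\beta(e)\notin S_B]$. For the other anchors it is $\Pr[(x_0,\dots,x_g,e)\text{ is safe}]$. We only use $\kappa(e)$ when $\varphi(e)>0$.

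**Lemma 3.** *Fix an anchor and $e\in Y$ with $\varphi(e)>0$. Summing over all simple paths $\gamma$ in $Y$ that start at $e$,*

$$\sum_\gamma\omega(\gamma)s(\gamma)\le\kappa(e)\qquad\text{and}\qquad\sum_\gamma\zeta^{f(\gamma)}\omega(\gamma)s(\gamma)\le2\kappa(e).$$

**Proof.** Fix a neighbor $y_0\in Z$ of $e$. Let $\gamma=(y_1,\dots,y_r)$ and let $J$ be a set of forward steps of $\gamma$. Define the event $P(\gamma,J)$ by

$$\tilde\beta(y_i)=y_{i-1}\ \text{ for }i\in J\cup\{r\},\qquad\tilde\beta(y_i)=y_{i+1}\ \text{ for the other }i\in\{1,\dots,r\}.$$

Then $\Pr[P(\gamma,J)\cap F_\gamma]=\omega(\gamma)s(\gamma)$.

We claim that on this event the extension by $e$ is safe. A $\beta$-walk can leave $\gamma$ only by stepping to $y_0$, so $e$ is not threatened. This settles the root anchor. For another anchor, suppose that some $x_i$ is threatened. Since $F_\gamma$ holds, the threatening walk meets $\gamma$, and after its last visit there it steps to $x_g$. Let $x_j$ be the last node of $\pi$ on the walk, so that $j\ge i$. From $x_j$ the walk reaches $S_B$ in fewer than $i\le j$ steps, avoiding $\gamma$ and the rest of $\pi$. This contradicts $F_\gamma$ and proves the claim.

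For any outcome, at most $d^j$ pairs $(\gamma,J)$ with $|J|=j$ satisfy $P(\gamma,J)$. To see this, reconstruct $\gamma$ from $e$. If $\tilde\beta(y_i)\ne y_{i-1}$, the next node is forced. The first $j$ times that a pointer goes back, the next node is one of at most $d$ out-neighbors. The next time, the path ends. Hence

$$\sum_\gamma\binom{f(\gamma)}{j}\omega(\gamma)s(\gamma)\le d^j\kappa(e).$$

The case $j=0$ is the first inequality. Multiplying by $(2d)^{-j}$ and summing over $j$ gives the second. ∎

#### 5.2.2. Forks

Fix an anchor and integers $1\le p<q\le k+1$. A *fork of type $(p,q,k)$* consists of two simple paths in $Y$: a *bridge* $u_1,\dots,u_k$ and a *tail* $u_p,v_1,\dots,v_r$ with $r\ge0$. They share only the node $u_p$.

Write $\Pi[a,b]=\prod_{j=a}^b1/\deg(u_j)$. Let $\mathcal E$ be the event that $\tilde\beta(u_j)=u_{j+1}$ for all $p<j<\min\{q,k\}$. The *weight* of the fork is

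$$W=\varphi(u_1)\varphi(u_k)\,Q,\qquad Q=\Pi[2,p]\;\Pi[p,k-1]\;\omega(v_1,\dots,v_r)\;\Pr[F_{\{u_p\}}\mid\mathcal E].$$

A type is *admissible* if $p\le\tau$, $q-p\le\tau$ and $k+1-q<\tau$. There are at most $\tau^3$ admissible types.

**Lemma 4.** *We have $\mathbb I(S)\le\Lambda+(1+\lambda)\sum wW$, where the sum is over all anchors and all their forks of admissible type.*

**Proof.** Each $v\in A_\tau$ is the end of a live seed path $P=(x_0,\dots,x_\ell)$ in which $x_i$ adopts $A$ at step $i$. The safe paths contribute at most $\Lambda$. Otherwise, let $x_i$ be the first threatened node.

In each case below we find a *branch*. This is a simple path that starts at some $x_h$ with $h\ge i$, has its interior outside $S\cup S_B\cup P$, and ends either in $S$ or at some $x_g$ with $1\le g<i$. If it ends in $S$, put $g=0$ and take the root anchor. Otherwise take the anchor $(x_0,\dots,x_g)$, which is safe by the choice of $i$.

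The branch defines a fork with $p=h-g$. Its bridge is $x_{g+1},\dots,x_h$ followed by the interior of the branch, and its tail is $x_h,\dots,x_\ell$. We write $u_{k+1}\in Z$ for the end of the branch. The fork determines $v$.

*Case 1: $x_i$ adopted $A$ without a tie.* Consider the threatening walk of $x_i$, up to its first node in $S_B$. If it contained no node of $A_{i-1}$, induction from its far end would give $\beta(x_i)\in B_{i-1}$, and there would have been a tie. Let $z$ be its first node in $A_{i-1}$. The walk avoids $x_0,\dots,x_{i-1}$, so $z\notin P$. Let $x_h$ be the last node of $P$ on the walk before $z$.

The branch follows $\beta$ from $x_h$ to $z$, and then follows $\alpha$ until it first meets $S\cup P$. The nodes before $z$ lie outside $A_{i-1}$ and the others lie inside, so the branch is simple. Define $q$ by $u_q=z$. The type is admissible.

For a fixed anchor and fork, this outcome requires the anchor path, if any, to be live and $F_{\{u_p\}}$ to hold. It also prescribes $\alpha(u_1)\in Z$, a pointer from $u_k$ into $Z$, and one pointer for each edge of the bridge and the tail. These are all different pointers. The pointer from $u_k$ is a $\beta$-pointer only if $z\in S$, and then $F$ always holds. So the only prescribed pointers on which $F_{\{u_p\}}$ can depend are those in $\mathcal E$. By Definition 1, the probability is at most $\lambda wW$.

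*Case 2: $x_i$ won a tie.* Fix $P$ and $i$. Let $A^\circ$ and $B^\circ$ be the active sets after step $i-1$ in the process in which $x_i$ is never activated. In the present case they equal $A_{i-1}$ and $B_{i-1}$. Let $a$ and $b$ be their weights at $x_i$.

The case implies that $P$ is live and that $(x_0,\dots,x_{i-1})$ is safe with $\beta(x_i)$ deleted. Neither this event nor the sets $A^\circ,B^\circ$ depend on $\beta(x_i)$ or $\xi(x_i)$. The case also requires $\beta(x_i)\in B^\circ$ and $\xi(x_i)\le a/(a+b)$, which has conditional probability $ab/(a+b)\le a$. For an upper bound we may therefore replace this last requirement by $\alpha'(x_i)\in A^\circ$, where $\alpha'(x_i)$ is an independent copy of $\alpha(x_i)$.

The branch steps from $x_i$ to $\alpha'(x_i)$ and follows $\alpha$ until it first meets $S\cup P$. After its first step it stays in $A^\circ$, which contains none of $x_i,\dots,x_\ell$. We get an admissible fork with $h=i$ and $q=p+1$. The anchor, the fork and $\alpha(u_1)$ determine $P$ and $i$. No $\beta$-pointer is prescribed, so each anchor and fork has probability at most $wW$.

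Adding the two cases proves the lemma. ∎

**Lemma 5.** *For each anchor, the forks of a fixed type $(p,q,k)$ satisfy*

$$\sum W\le\min\left\{1,\,(2d+3)\zeta^{-(k-1)/2}\right\}\sum_{e\in Y}\deg(e)\varphi(e)^2\kappa(e).$$

**Proof.** Let $f=f(u_1,\dots,u_k)$ and $f'=f(u_k,\dots,u_1)$, so that $f+f'=k-1$. For $x\in\{1,\zeta\}$, the inequality of arithmetic and geometric means gives

$$\varphi(u_1)\varphi(u_k)\le\tfrac12x^{-(k-1)/2}\left(x^f\varphi(u_1)^2+x^{f'}\varphi(u_k)^2\right).$$

It therefore suffices to prove, for each $e$ with $\varphi(e)>0$,

$$\sum_{u_1=e}Q\le\deg(e)\kappa(e),\qquad\sum_{u_1=e}\zeta^fQ\le(2d+3)\deg(e)\kappa(e),\tag{1}$$

and the same bounds with $u_k,f'$ in place of $u_1,f$.

We use two summation rules. First, for $p\le h\le k$ and fixed $u_1,\dots,u_h$,

$$\sum_{u_{h+1},\dots,u_k}\Pi[h,k-1]\Pr[F_{\{u_p\}}\mid\mathcal E]\le s\big(\{u_p\}\cup\{u_j:p<j<h\}\big).\tag{2}$$

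Indeed, sum over $u_k,u_{k-1},\dots$ in turn. Each sum is at most an average over the neighbors of the preceding node. If the pointer of that node occurs in $\mathcal E$, averaging removes the condition. The remaining conditions concern the nodes $u_j$ with $p<j<h$, and deleting their pointers only enlarges the event.

Second, for a fixed bridge with $k\ge2$, Lemma 1 gives

$$\sum_{\text{tails}}Q\le\Pi[2,k-1]\Pr[F_{\{u_p\}}\mid\mathcal E].\tag{3}$$

*Bounds from $u_1$.* Put $\gamma=(u_1,\dots,u_p,v_1,\dots,v_r)$. Then

$$Q=\deg(e)\,\omega(\gamma)\,\Pi[p,k-1]\Pr[F_{\{u_p\}}\mid\mathcal E].$$

By (2), the forks with a given $\gamma$ contribute at most $\deg(e)\omega(\gamma)s(\gamma)$. Lemma 3 now gives the first bound in (1).

For the second bound, consider first the bridges with no forward step from $u_p$ onward. They have $f\le f(\gamma)$, so they contribute at most $2\deg(e)\kappa(e)$.

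For any other bridge, let $u_h\to u_{h+1}$ be the last forward step, with $h\ge p$, and put $\gamma=(u_1,\dots,u_h)$ instead. Then $f=f(\gamma)+1$ and $\Pi[2,k-1]=\deg(e)\,\omega(\gamma)\,\Pi[h+1,k-1]$. Sum over tails by (3), over $u_{h+2},\dots,u_k$ by (2), and over the at most $d$ choices of $u_{h+1}$. By Lemma 3, the contribution is at most

$$d\zeta\deg(e)\sum_\gamma\zeta^{f(\gamma)}\omega(\gamma)s(\gamma)\le(2d+1)\deg(e)\kappa(e).$$

*Bounds from $u_k$.* Put $\gamma=(u_k,\dots,u_p,v_1,\dots,v_r)$. It contains $u_p$ and every node whose pointer occurs in $\mathcal E$, so $\Pr[F_{\{u_p\}}\mid\mathcal E]\le s(\gamma)$. Hence $Q\le\deg(e)\omega(\gamma)s(\gamma)\Pi[2,p]$. The sum of $\Pi[2,p]$ over $u_1,\dots,u_{p-1}$ is at most 1. This gives the first bound. It also gives $2\deg(e)\kappa(e)$ for the reversed bridges with no forward step from $u_p$ onward.

Otherwise, let $u_h\to u_{h-1}$ be the last forward step of the reversed bridge, with $h\le p$, and put $\gamma=(u_k,\dots,u_h)$. By (3), the sum over tails is at most $\deg(e)\omega(\gamma)s(\gamma)\Pi[2,h-1]$. Summing over $u_1,\dots,u_{h-2}$ and the at most $d$ choices of $u_{h-1}$ again gives $(2d+1)\deg(e)\kappa(e)$. ∎

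#### 5.2.3. Proof of Theorem 1

We first show that

$$\sum_{\text{anchors}}w\sum_{e\in Y}\deg(e)\varphi(e)^2\kappa(e)\le d\Lambda.\tag{4}$$

For a non-root anchor we have $\deg(e)\varphi(e)\le1$, and $w\varphi(e)\kappa(e)$ is the probability that its extension by $e$ is live and safe. These anchors contribute at most $\sum_{\ell\ge2}\Lambda_\ell$.

For the root anchor, put $\psi(e)=\varphi(e)\kappa(e)\le1$, so that $\sum_e\psi(e)=\Lambda_1$. The quantity $\deg(e)\varphi(e)$ is at most the number of neighbors of $e$ in $S$. So the root contributes at most the sum of $\psi(e)$ over all edges between $S$ and nodes $e\in Y$. Edges oriented out of $S$ give at most $d|S|$, and the others give at most $d\Lambda_1$. This proves (4).

By Lemmas 4 and 5, $\mathbb I(S)\le(1+(1+\lambda)d\,\Gamma)\Lambda$, where $\Gamma$ is the sum of the minimum in Lemma 5 over admissible types. Clearly $\Gamma\le\tau^3$. There are at most $k^2$ types for each $k$, and $\ln\zeta\ge1/(3d)$. Hence also

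$$\Gamma\le\sum_{k\ge1}k^2\min\left\{1,\,(2d+3)\exp\!\Big(-\frac{k-1}{6d}\Big)\right\}=O(d^3\log^3(d+1)).$$

With Lemma 2, this gives the first two bounds.

For the third, let $a$ and $b$ be the weights seen by $e$ at step 1. Then $a+b\le1$ and $\psi(e)=a(1-b)$. The node $e$ adopts $A$ at step 1 with probability at most $a(1-b)+a^2\le2\psi(e)$, and this event depends only on its own draws. By Lemma 1, the expected number of live paths that start at $e$ and avoid $S$ is at most $\deg(e)$ whenever $a>0$. Thus

$$\mathbb I(S)\le|S|+2\sum_e\deg(e)\psi(e).$$

Nodes of degree at most $\sqrt m$ contribute at most $\sqrt m\,\Lambda_1$ to the sum. There are at most $2\sqrt m$ other nodes, each contributing at most $|S|$. So $\mathbb I(S)\le(1+4\sqrt m)\Lambda$. ∎

**Remark 1.** Theorem 1 also holds when $A$ wins ties with a fixed probability $p_0$, which includes dominance of either company. In Definition 3, count a walk of exactly $i$ steps as a threat only if $\xi(x_i)>p_0$. Every threatened $A$-active node then has a node of $A_{i-1}$ on its threatening walk, so Case 1 of Lemma 4 covers it. The probability of adopting $A$ at step 1 becomes exactly $\psi(e)$, and the rest is unchanged.

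### 5.3. Polling-Based Algorithm

**Algorithm 1.** *Input:* a BCIM instance and a failure probability $\delta\in(0,1)$.

1. Generate $\Theta(n\log(n/\delta))$ independent sets $R(v)$, each with $v$ uniform in $V\setminus S_B$.
2. Select nodes greedily by newly covered sets per unit cost, skipping those that exceed the budget.
3. Return this set or the best affordable single node, whichever covers more sets.

**Theorem 2.** *On an undirected network with $\lambda$-balanced weights and arbitrary costs, Algorithm 1 returns a feasible $S$ with $\mathbb I(S)\ge\mathrm{OPT}/(4\rho)$ with probability at least $1-\delta$. It runs in time $O(m+n\min\{\tau,n\}^2\log^2(n/\delta))$.*

**Proof.** Let $k_{\max}$ be the largest size of a feasible set. We may assume $k_{\max}\ge1$. There are at most $(n+1)^{k_{\max}}$ feasible sets, and the maximum $\mathrm{OPT}_{\mathbb L}$ of $\mathbb L$ over them is at least $k_{\max}$. By Chernoff and union bounds, with probability at least $1-\delta$ the sample estimates $\mathbb L$ on all of them within $\mathrm{OPT}_{\mathbb L}/50$.

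Steps 2 and 3 give a $(1-1/e)/2$-approximation for budgeted maximum coverage [22]. Hence $\mathbb I(S)\ge\mathbb L(S)\ge\mathrm{OPT}_{\mathbb L}/4\ge\mathrm{OPT}/(4\rho)$, by Theorem 1.

For the running time, assume $\tau\le n$. After $O(m)$ preprocessing, each pointer is drawn in constant time when it is first needed. Follow the $\alpha$-walk $v=y_0,y_1,\dots$ for at most $\tau$ steps, stopping before a repetition or a node of $S_B$. Follow the $\beta$-walk of each $y_i$ for at most $\tau$ steps. Record the step $j_i$ at which it reaches $S_B$, and the least index $h_i>i$ such that it visits $y_{h_i}$ before then. Missing values are $\infty$. Then $y_h\in R(v)$ exactly when every $i<h$ has $j_i>h-i$ or $h_i\le h$.

So one sample costs $O(\tau^2)$. With a heap, the greedy step costs $O(\log n)$ per element of the sampled sets. ∎

## 6. Hardness of Approximation

**Theorem 3.** *Fix $\epsilon>0$ and any tie-breaking rule. On undirected networks with standard weights and non-uniform costs, it is NP-hard to approximate BCIM within $d^{1-\epsilon}$, and also within $m^{1/2-\epsilon}$. This holds for $\tau=\lceil\log_2d\rceil$ and for every larger deadline, including $\tau=\infty$.*

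We use the gap form of the APX-hardness of Vertex Cover in cubic graphs [23]. For some constant $\delta>0$, given a cubic graph $H$ on $N$ vertices and an integer $k$, it is NP-hard to distinguish two cases: $H$ has a vertex cover of size $k$, or every $k$ vertices leave at least a $\delta$ fraction of the edges uncovered.

In the reduction, a good cover closes a switch through which $B$ would otherwise flood the only route to many users. Symbols introduced below are local to this section and Appendix A.

### 6.1. Construction

Assume $\epsilon<1/4$ and let $N$ be large. Put $\ell=\lceil\log_2N\rceil$ and $\ell'=\lfloor\epsilon\ell\rfloor$. Fix $p\le\delta/2$ with $1/p$ an integer. The constants $\eta,\gamma,\mu,\nu$ are negative powers of two, each sufficiently small in terms of $\epsilon$, $p$ and its predecessors. Let $D=\eta^{-\ell}$. The letter $C$ denotes absolute constants, which do not depend on these choices.

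The graph consists of *classes*, which are independent sets. Adjacent classes are joined completely. A pointer therefore chooses an adjacent class with probability proportional to its size, and then a uniform member of it.

Apart from the core, the classes form a tree rooted at $P_0$, which defines *inward* and *outward*. We set $|P_0|=|P_1|=D$. The other sizes are determined by the odds below.

- **Spine.** This is a path $P_0,\dots,P_\ell$ with inward-to-outward odds $1:3$ at $P_1,\dots,P_\ell$. The outward share of $P_\ell$ is split as $(1-\eta):\eta$ between a class of $B$-seeds and the *output class* of the switch. The class $P_{\ell'}$ is also adjacent to the first class of line 5, which has size $2^{-\ell}|P_{\ell'-1}|$.
- **Switch.** It consists of three paths, called *inverters*, with $r_1,r_2,r_3$ classes. Each class points inward with probability $\nu$. The outermost class of inverter $j$ splits its outward share as $\mu:(1-\mu)$ between its *input* and the first class of line $j+1$. The input of inverter 1 is the first class of line 1. The input of inverter $j>1$ is the innermost class of inverter $j-1$. The innermost class of inverter 3 is the output class.
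- **Lines.** Line $j$, for $1\le j\le5$, is a path of $10^j\ell$ classes with odds $1:3$, except that its first class points inward with probability $\nu$. Lines 2 and 4 lead to classes of $B$-seeds. Lines 3 and 5 lead to classes of nodes of cost 0. Line 1 leads to the core, whose size fixes the odds at the last class of that line.
- **Core.** Let $M$ be $2^\ell$ times the largest size so far. Each vertex $v$ of $H$ has a class $C_v$ of $M$ nodes of cost 1, and these classes are adjacent as in $H$. All of them are adjacent to the last class of line 1 and to a *trap* class of size $3M(1-p)/p$. The trap is also adjacent to a class of size $2^\ell NM$.
- **Leaves.** Each node of $P_0$ has $2^{-\ell}D$ private leaves.

The budget is $kM$, and all remaining nodes cost $kM+1$. The lengths $r_j$ are bounded by constants and are chosen in Lemma 6.

All class sizes are integers and are at least $D/C^\ell$. There are at most $C^\ell D$ non-leaf nodes. The instance thus has polynomial size, and

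$$D\le d\le C^\ell D,\qquad m\le C^\ell D^2.\tag{5}$$

For a feasible seed set, let $x_v$ be the seeded fraction of $C_v$. Let $U(x)$ be the average of $(1-x_u)(1-x_v)$ over the edges of $H$. Call the set *covering* if $x$ is the indicator of a vertex cover of size $k$, and *poor* if $U(x)\ge\delta$.

In a negative instance every feasible set is poor. Indeed, $U$ is nonincreasing in each coordinate and is concave under transfers between two coordinates. So $x$ can be rounded to a set of $k$ vertices without increasing $U$, as in pipage rounding [24].

### 6.2. Tree Model

With the pointers fixed, induction on $t$ shows that awarding all ties to $A$ enlarges $A_t$ and shrinks $B_t$. Adding $A$-seeds under that rule does the same. Awarding all ties to $B$ has the opposite effect. It therefore suffices to treat these two rules, with all nodes of cost 0 seeded.

A leaf copies its neighbor one step later and never affects it. We therefore treat pointers to leaves as undefined.

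Put $t_0=5\cdot10^4\ell$ and $t_1=2\cdot10^5\ell$. The state of a node up to step $t_1$ is determined by the binary tree of depth $t_1$ obtained by following both pointers. This tree repeats a node with probability at most $C^\ell/D$.

Up to that error we may use the *tree model*. In this model all pointers lead to fresh nodes, and each node of $C_v$ is a seed independently with probability $x_v$. The following standard facts about biased random walks apply.

- **(W1)** Before a walk leaves a line or the spine, it visits each class there $O(1)$ times in expectation.
- **(W2)** A walk leaves line $j$ within $3\cdot10^j\ell$ steps with probability $1-o(1)$. From the $i$-th class, it leaves by the inner end with probability $O(\nu3^{-i})$.
- **(W3)** With probability $1-o(1)$, a walk from the spine first leaves it through $P_\ell$, and does so within $3\ell$ steps.

**Lemma 6.** *The lengths $r_j$ can be chosen so that, in the tree model and under either rule, a node of the output class has the following properties.*

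1. *It is $A$-active by step $t_1$ with probability at most $\gamma$.*
2. *For a covering seed set, it is $B$-active by step $t_1$ with probability at most $1/2$.*
3. *For a poor seed set, it is $B$-active by step $4\cdot10^4\ell$ with probability at least $1-\gamma$.*

The proof is in Appendix A.

### 6.3. Proof of Theorem 3

*Covering sets.* Consider a node of $P_0$. With probability at least $C^{-\ell}$, its $\alpha$-walk goes straight to $P_{\ell'}$ and then straight along line 5 to a seed. The node then adopts $A$ before step $t_1$, provided that no $\beta$-pointer along this walk leads to a node that is $B$-active by step $t_1$. Given the walk, these conditions are independent.

For a node on line 5, the condition has probability at least $1/2$, because by (W2) its $\beta$-walk usually ends at an $A$-seed. For a spine node it has probability at least $\eta/3$. Indeed, its $\beta$-walk exits to the output class with probability $\eta-o(1)$, and Lemma 6(2) applies there.

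So the node adopts $A$ with probability at least $C^{-\ell}\eta^{\epsilon\ell}=C^{-\ell}D^{-\epsilon}$. For small $\eta$, this dominates the error of the tree model. Counting leaves, for every $\tau\ge t_1$ we get

$$\mathbb I(S)\ge C^{-\ell}D^{2-\epsilon}.\tag{6}$$

*Poor sets.* No spine node adopts $A$ before step $10\ell$, since all possible $A$-seeds are farther away. By (W3), the $\beta$-walk of a spine node reaches the $B$-seeds next to $P_\ell$ within $3\ell$ steps, staying in the spine until then, with probability at least $1-2\eta$. The node then adopts $B$. These events are independent along an $\alpha$-walk.

An $\alpha$-walk from $P_i$ that exits through $P_\ell$ has visited at least $\ell-i+1$ spine nodes. By Lemma 6(1), a node of $P_i$ adopts $A$ by step $t_1$ along such a walk with probability at most

$$\gamma(2\eta)^{\ell-i+1}.\tag{7}$$

Any other adoption of $A$ by step $t_1$ requires the walk to enter line 5, which has probability at most $t_12^{-\ell}$.

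Now follow the $\beta$-walk of a spine node $v$. By (W3) and Lemma 6(3), with probability at least $1-\gamma-o(1)$ it exits within $3\ell$ steps to a node that is $B$-active by step $4\cdot10^4\ell$. Consider the spine nodes on this walk whose $\alpha$-pointer leads to a node that is $A$-active by step $t_1$. By (W1), (7) and Lemma 6(1), their expected number is $O(\gamma)+o(1)$. If there are none, $B$ spreads back along the whole walk. For small $\gamma$, we conclude that

$$\Pr[\beta(v)\notin B_{t_0}]\le\eta^{1/\epsilon}.\tag{8}$$

Suppose that a node of $P_0$ adopts $A$ at step $t$. There are two cases.

- If $t\le t_0+\ell'+1$, its $\alpha$-walk is too short to cross line 5. By (7), this has probability at most $(2\eta)^\ell=2^\ell/D$.
- If $t>t_0+\ell'+1$, the first $\ell'+1$ nodes of its $\alpha$-walk lie in the spine and are still inactive after step $t_0+1$. So none of their $\beta$-pointers leads into $B_{t_0}$. By (8) and independence, this last event has probability at most $\eta^{(\ell'+1)/\epsilon}\le1/D$.

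Both of the events that we bounded are determined by the tree of depth $t_1$, however large $t$ is. In the actual graph, a node of $P_0$ therefore ever adopts $A$ with probability at most $C^\ell/D$. Counting the leaves and all non-leaf nodes, for every $\tau$ we get

$$\mathbb I(S)\le C^\ell D.\tag{9}$$

*Conclusion.* Choose $\eta$ so small that $t_1\le\log_2D$ and $C^\ell\le D^{\epsilon/2}$ for all the constants above. The ratio of (6) to (9) is then at least $D^{1-2\epsilon}$. By (5), this exceeds both $d^{1-3\epsilon}$ and $m^{1/2-3\epsilon}$.

On a positive instance, an algorithm with either ratio must return a set that is not poor. This can be checked in polynomial time, and no such set exists in a negative instance. Rescaling $\epsilon$ completes the proof. ∎

**Corollary 1.** *On directed networks with weights $1/\mathrm{indeg}(v)$, non-uniform costs and no deadline, BCIM is NP-hard to approximate within $n^{1/3-\epsilon}$, even if the underlying graph has degeneracy two.*

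**Proof.** Replace each edge above by two directed paths of length two, one in each direction. Each middle node copies its only in-neighbor, so the original process runs at half speed. Give each node of $P_0$ another $D^2$ private out-neighbors. The underlying graph has degeneracy two and $n=\Theta(D^3)$ nodes. Bounds (6) and (9) become $C^{-\ell}D^{3-\epsilon}$ and $C^\ell D^2$. ∎

## 7. Conclusions

On undirected networks with balanced weights, the BCIM objective is within a factor of a coverage function that depends only on the degeneracy and on $\lambda$. A polling algorithm therefore has a worst-case guarantee, which is constant when these two parameters are bounded. Unless P = NP, the exponent of $m$ cannot be improved, and neither can the exponent of $d$ when $\log_2d\le\tau\le d^{o(1)}$.

Two questions remain open. Without a deadline, we only place the exponent of $d$ between 1 and 4. Also, our reduction uses non-uniform costs, so unit costs may allow a better ratio.

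## Appendix A

**Proof of Lemma 6.** We describe what each line delivers, and then follow it through the switch.

*Lines.* Take a node in the first class of line $j\le4$. Follow the pointers of the product supplied at the far end of that line, which is $A$ for line 1. From every node on this walk, also start a walk along the pointers of the other product.

We follow $O(t_1^2)$ pointers in total. So with probability $1-o(1)$, none of them goes from the core back to line 1, or from the trap back to the core. By (W1) and (W2), with probability $1-O(\nu)-o(1)$ none of the walks leaves the line by its inner end. In that case, no node on the first walk can adopt the other product by step $t_1$.

Outside an event of probability $O(\nu)+o(1)$, we therefore have the following.

- For $j=2,3,4$, the node adopts the product of line $j$ at a step between $10^j\ell$ and $3\cdot10^j\ell$.
- For $j=1$, the node adopts $A$ by step $40\ell$ if its walk meets a seed in the core. Otherwise it stays inactive through step $t_1$.

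Up to an error $o(1)$, the walk enters a uniform core class, and at each step it moves along $H$ with probability $p$ and falls into the trap otherwise. Let $h$ be the probability that such a walk meets a seed. Let $\bar x$ be the mean of $x$ and let $(u,v)$ be a uniform directed edge of $H$. For some $0\le e\le p^2$,

$$h=\bar x+p\,\mathbb E[(1-x_u)x_v]+e=p+(1-p)\bar x-p\,U(x)+e.$$

Put $h^*=p+(1-p)k/N-p\delta/4\in[0,1]$. Covering sets have $h\ge h^*+p\delta/4$, and poor sets have $h\le h^*-p\delta/4$.

*One inverter.* The outward pointer tree inside the switch has bounded size, and $\nu$ is chosen last. At an arbitrarily small cost in probability, we may therefore assume that no pointer in it goes inward and that all lines behave as just described.

Call the product of the line attached to an inverter *fresh*, and call the other product the *control*. Suppose that an input node adopts the control product with probability $z$ and the fresh product with probability $y\le\mu$. All these adoptions happen $\Omega(\ell)$ steps before anything arrives from the line. We call them, and the adoptions that they cause, *early*.

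Consider the $i$-th class from the outside. Let $c_i$ be the probability of adopting the control product. Let $e_i$ and $g_i$ be the probabilities of adopting the fresh product early and late, respectively. Put $c_0=\mu z$, $e_0=\mu y$ and $g_0=1-\mu$. The two pointers of a node lead to independent subtrees, so

$$e_i\le e_{i-1},\qquad c_{i-1}(1-e_{i-1})\le c_i\le c_{i-1},\qquad g_i=g_{i-1}(1-c_{i-1}).$$

Suppose the inverter has $K/\mu+O(1)$ classes. Then $c_i=\mu z(1-O_K(\mu))$ throughout. Its innermost class thus adopts the fresh product with probability $\exp(-Kz)+O_K(\mu)$, and the control product with probability at most $\mu$. This is a valid input for the next inverter, with the two products exchanged.

*Three inverters.* Take $r_j=K_j/\mu+O(1)$, where $K_2=\exp(K_1h^*)$ and $K_3=1$. An output node adopts $A$ with probability at most $\mu$. It adopts $B$, always by step $4\cdot10^4\ell$, with probability

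$$\exp\!\Big(-\exp\!\big(-\exp(K_1(h^*-h))\big)\Big)+O_{K_1}(\mu).$$

As $K_1\to\infty$, the main term tends uniformly to $\exp(-1)<1/2$ for covering sets and to 1 for poor sets. Choosing $K_1$ large, then $\mu$ small and then $\nu$ small gives all three properties. ∎
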